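# A Sharp Closed-Loop Stability Criterion for Diffusion-Score Topology Identification and Particle Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a network from intermittent measurements couples two estimators: the graph drives a filter, and the filter supplies the state pairs that update the graph. For the diffusion-score algorithm TopoScore-FAF, Peng, Tang, Yang and Shen bounded the mean-square error under a small-gain condition, almost-sure posterior excitation, a bounded likelihood ratio, and exponential filter forgetting. We show that no model satisfies their small-gain condition, and we replace it by a sharp criterion for the same algorithm. First, we identify a loop matrix, equal to the oracle curvature corrected by posterior score covariances. A geometric mean-square bound holds on a trust region if this matrix is positive on feasible directions, and fails if it is negative on one of them. No excitation or likelihood-ratio assumption is needed. Second, for bounded state-independent residuals we prove the required forgetting, and we lower the particle term of the topology error floor from $J^{-1}$ to $J^{-2}$. Third, for such residuals we verify the criterion in two regimes and exhibit a loop that is repelled from the true graph although its oracle objective is strongly convex. A fixed lag and a small diffusion noise level restore stability for every admissible graph and sampling design.

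## I. Introduction

Sensor, traffic and river networks are often measured at a few nodes at a time, and their interaction graph is rarely known. An online estimator must filter the state with its current graph and correct the graph with its current filter. Peng *et al.* [1] proposed such a loop, TopoScore-FAF, for non-Gaussian forcing. It approximates a fully adapted particle filter [2] and obtains graph gradients from the score of a frozen diffusion model. Their main closed-loop theorem addresses whether errors die out around this loop or reinforce each other.

Three lines of research bear on this question. First, *recursive identification* has long recognized that an update which ignores the dependence of the filter on the parameter may diverge. Ljung gave positivity conditions and divergence results for linear systems [3], [4], and the underlying averaging method is developed in [5]. Second, *particle parameter estimation* has convergence results for other updates. Tadić and Doucet [6] treat recursive maximum likelihood with a filter derivative, for transition and observation densities bounded above and below. Nemeth *et al.* [7] interpret a discounted particle score as an unbiased estimating equation, and Chen *et al.* [8] prove consistency for artificial parameter dynamics. Third, *time-uniform filter approximation* is available under strong mixing [9], in time average without a rate [10], and under recent Lyapunov or confinement conditions [11], [12]. These last results have no parameter update in the loop.

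None of this settles the stability of TopoScore-FAF. It uses a smoothed score and no filter derivative, its transition densities vanish, and its observations are unbounded. The one available guarantee, [1, Theorem 5], requires a small-gain condition that cannot hold (Proposition 1).

We compute the feedback to first order instead of bounding its norm. The result is an analogue of Louis's missing-information formula [13], and its sign decides stability.

### A. Contributions and Organization

- **A sharp criterion for the unchanged algorithm.** Theorem 1 gives finite-time topology and filter bounds when the loop matrix is positive, together with converse statements. It drops the excitation and likelihood-ratio assumptions of [1] and needs only polynomial forgetting.
- **Forgetting from the model, and a lower floor.** For state-independent residuals, the forgetting holds at every leakage and sensor noise level. The particle contribution to the mean-square topology error is then $O(J^{-2})$.
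- **Both signs occur.** Theorem 2 gives two stable regimes and an unstable example. It also shows that reading the score a fixed number of generations back, at a small diffusion noise level, makes the criterion hold for every state-independent model.

Section II fixes the model and the algorithm. Section III contains the closed-loop analysis, and Section IV studies the sign of the loop matrix. Longer proofs are in the appendices.

*Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the $L^2$ norm. $\mathcal B(w,\tau)$ is a closed ball, and $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. Constants $c,C>0$ may change between occurrences. They depend on the model, the noise level $\kappa$ and the lag $\ell$. They do not depend on time, step size, particle numbers, approximation errors, the projection set, or initial data.

## II. Model and Problem Statement

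### A. Graph, Residual Law, and Observations

Let $w$ collect the weights of all possible edges on $N\ge2$ nodes, and let $L(w)$ be the Laplacian. The model of [1] is
$$
x_{t+1}=A(w^\star)x_t+r_{t+1},\qquad A(w)=\beta I-\gamma L(w),\qquad y_t=M_t(x_t+v_t). \tag{1}
$$
Here $\beta\in(0,1)$ and $\gamma>0$. The true weights lie in
$$
\mathcal W=\{w\ge0:\ \mathbf 1^\top w\le R_w,\ \gamma\lambda_{\max}(L(w))\le1+\beta-\delta_A\}.
$$
This set is compact and convex with nonempty interior, and on it $\|A(w)\|\le\bar a:=\max\{\beta,1-\delta_A\}<1$. Define $\Xi(x)u=\gamma L(u)x$. By [1, Lemma 1], every square-integrable random vector $z$ satisfies
$$
\mathbb E|\Xi(z)u|^2\ge2\gamma^2\lambda_{\min}(\mathbb Ezz^\top)|u|^2. \tag{2}
$$

**Assumption 1 (Residuals).** Given the past, $r_{t+1}$ has a centered density $\rho(\cdot\mid x_t)$ supported in $\mathcal B(0,D)$. Its Fisher information satisfies $\operatorname{tr}I_0(x)\le\bar J$. States and particles lie in $\mathcal X=\mathcal B(0,R_x)$, where $R_x\ge D/(1-\bar a)$.

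**Assumption 2 (Sampling).** The diagonal $0$–$1$ masks $M_t$ are i.i.d., and nodes $i,j$ are observed together with known probability $p_{ij}>0$. The $v_t$ are i.i.d. $\mathcal N(0,R_v)$ with $R_v\succ0$. Masks, noises and states are mutually independent.

These correspond to Assumptions 4 and 2 of [1]. We write $o_t=(M_t,y_t)$, and call $\rho$ *state independent* if it does not depend on $x$.

Let $s_0(\cdot\mid x)$ be the score of $\rho(\cdot\mid x)$. Integration by parts and Cauchy–Schwarz give
$$
\mathbb E[s_0r^\top\mid x]=-I,\qquad \operatorname{Cov}(r\mid x)\succeq\bar J^{-1}I,\qquad D^2\bar J\ge N^2. \tag{3}
$$
For $\epsilon\sim\mathcal N(0,I)$, let $s_\kappa$ and $I_\kappa$ be the conditional score and Fisher information of $u=r+\kappa\epsilon$. We use three elementary facts from [1, Lemmas 6–8 and Appendix D].

- **(F1)** Translating $\rho(\cdot\mid x)$ by $z$ changes it by at most $\frac12\bar J^{1/2}|z|$ in total variation.
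- **(F2)** $s_\kappa(u\mid x)=\mathbb E[s_0\mid u,x]$, and $I_\kappa(x)\to I_0(x)$ as $\kappa\downarrow0$.
- **(F3)** $\kappa^2s_\kappa(u\mid x)=\mathbb E[r\mid u,x]-u$. The derivative $\nabla_us_\kappa$ is bounded and Lipschitz in $u$, uniformly in $x$.

### B. The Closed Loop

Fix $\kappa>0$, an integer $\ell\ge0$, and a closed convex set $\mathcal W_0\subseteq\mathcal W$ containing $w^\star$. Each of $J$ particles stores a *segment*, the last $\ell+2$ states of its ancestral line. Let $\widehat\Gamma_t$ be the empirical law of the segments, and $\Gamma_t^\star$ the true posterior of $x_{t-\ell-1:t}$. The exact update $\Phi_t^w$ appends a state under topology $w$, conditions on $o_t$, and drops the oldest state.

At time $t$, the algorithm samples $\widehat\Gamma_t$ from an approximation of $\Phi_t^{w_{t-1}}\widehat\Gamma_{t-1}$. It picks $J_g$ segments uniformly and takes their oldest pairs $(x^k,x'^k)$. With the learned score $\widehat s_\kappa$ and fresh Gaussian vectors $\epsilon_k$, it sets
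$$
\widehat g_t=-\frac1{J_g}\sum_{k}\Xi(x^k)^\top\widehat s_\kappa\big(x'^k-A(w_{t-1})x^k+\kappa\epsilon_k\mid x^k\big),\qquad
w_t=\operatorname{Proj}_{\mathcal W_0}[w_{t-1}-\eta\widehat g_t]. \tag{4}
$$
**For $\ell=0$ this is exactly the stage of TopoScore-FAF analyzed in [1].** A positive $\ell$ adds standard fixed-lag smoothing [14].

For random measures, put $\mathfrak d(\mu,\nu)=\sup_{|f|\le1}\|\mu(f)-\nu(f)\|_2$, with $f$ deterministic. (Reference [1] lets $f$ depend on the history. We exclude this because the indicator of the ancestor locations would then keep the filter error above a constant.) The errors are
$$
\Delta_t=w_t-w^\star,\qquad e_t=\|\Delta_t\|_2,\qquad d_t=\mathfrak d(\widehat\Gamma_t,\Gamma_t^\star).
$$

The initial data $(w_0,\widehat\Gamma_0,\Gamma_0^\star)$ are deterministic and arbitrary. Let $\mathcal F_t$ contain the observations and the algorithm's randomness up to time $t$. Given $\mathcal F_s$, the future is a copy of the loop with initial data $(w_s,\widehat\Gamma_s,\Gamma_s^\star)$. Our bounds may therefore be applied conditionally on $\mathcal F_s$.

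### C. Why the Small-Gain Condition Must Be Replaced

The convergence statements of [1, Theorem 5] require
$$
2\sqrt6\,\bar\Psi C_0C_L<\mu(1-\varrho). \tag{5}
$$
Here $C_0\ge1$ and $\varrho\in(0,1)$ are forgetting constants. With $G=\gamma\sqrt{2N}R_x$, the other constants satisfy
$$
\bar\Psi=\frac{G(D+2R_x+\kappa\sqrt N)}{\kappa^2},\qquad C_L=\bar\lambda_gG\bar J^{1/2},\qquad \mu\le\frac{2\gamma^2\lambda_{\rm PE}}{\kappa^2}.
$$
The number $\bar\lambda_g\ge1$ bounds a likelihood ratio, and $\lambda_{\rm PE}\le\lambda_{\min}(\mathbb E[x_tx_t^\top\mid o_{1:t}])$.

**Proposition 1.** *Under Assumption 1, the left side of (5) is at least $6\sqrt6N^3$ times the right side. Hence (5) never holds.*

*Proof.* Since $|x_t|\le R_x$, we have $\lambda_{\rm PE}\le R_x^2/N$, so $\mu\le G^2/(N^2\kappa^2)$. Since $R_x\ge D$, we have $\bar\Psi C_L\ge3DG^2\bar J^{1/2}/\kappa^2$. By (3), $\bar\Psi C_L/\mu\ge3N^2D\bar J^{1/2}\ge3N^3$. ∎

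The numerical check of (5) in [1] uses estimated constants, which therefore differ from those in the theorem.

## III. Closed-Loop Analysis

### A. Assumptions

**Assumption 3 (Accuracy).** Given $\mathcal F_{t-1}$ and $o_t$, the new segments are i.i.d. from a law within total variation $\varepsilon_q\le1$ of $\Phi_t^{w_{t-1}}\widehat\Gamma_{t-1}$. At every query in (4), $\mathbb E_\epsilon|\widehat s_\kappa-s_\kappa|^2\le\varepsilon_{\rm sc}^2\le1$.

In the notation of [1, Proposition 5], one may take $\varepsilon_q=\delta_q+\varepsilon_C/(1-\varepsilon_C)$. The one-step filter error is $\varepsilon_F=J^{-1/2}+2\varepsilon_q$. We put
$$
\varepsilon=\varepsilon_{\rm sc}+\varepsilon_q+
\begin{cases}J^{-1}&\text{if $\rho$ is state independent},\\ J^{-1/2}&\text{otherwise.}\end{cases}
$$
Let $\Phi^\star_{s,t}$ compose the exact $w^\star$-updates at times $s+1,\dots,t$.

**Assumption 4 (Forgetting).** For every initial state law, all $s<t$, and all $\mathcal F_s$-measurable laws $\mu,\nu$ on $\mathcal X$, the state filter satisfies
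$$
\mathfrak d(\Phi^\star_{s,t}\mu,\Phi^\star_{s,t}\nu)\le C_0(t-s)^{-3}\,\mathfrak d(\mu,\nu).
$$

Reference [1] assumes an exponential rate. For state-independent residuals, no assumption is needed.

**Proposition 2.** *Under Assumptions 1–2, if $\rho$ is state independent, then Assumption 4 holds. The constant depends on $A(w^\star)$ only through an upper bound $\bar a<1$ on its norm.* [See Appendix B.]

### B. Topology Sensitivity and Error Propagation

Assumptions 1–4 are in force for the rest of this section. For a test function $f$, the telescoping identity of [9], also used in [1], reads
$$
(\widehat\Gamma_t-\Gamma_t^\star)(f)=S_t+\sum_{s=0}^{t-1}(U_{s,t}+V_{s,t}), \tag{6}
$$
where
$$
\begin{aligned}
S_t&=(\Phi^\star_{0,t}\widehat\Gamma_0-\Phi^\star_{0,t}\Gamma^\star_0)(f),\\
U_{s,t}&=(\Phi^\star_{s+1,t}\widehat\Gamma_{s+1}-\Phi^\star_{s+1,t}\Phi^{w_s}_{s+1}\widehat\Gamma_s)(f),\\
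V_{s,t}&=(\Phi^\star_{s+1,t}\Phi^{w_s}_{s+1}\widehat\Gamma_s-\Phi^\star_{s,t}\widehat\Gamma_s)(f).
\end{aligned}
$$
These are the initial error, the sampling error, and the error caused by the wrong graph.

**Lemma 1.** *For $|f|\le1$ and $0\le s<t$,*
$$
\|S_t\|_2\le\frac{C}{t^{3}},\qquad \|U_{s,t}\|_2\le\frac{C\varepsilon_F}{(t-s)^{3}},\qquad \|V_{s,t}\|_2\le\frac{Ce_s}{(t-s)^{3}},
$$
*and*
$$
\|\mathbb E[U_{s,t}\mid\mathcal F_s]\|_2\le C\varepsilon(t-s)^{-3}. \tag{7}
$$
[See Appendix B.]

To find the first-order effect of the terms $V_{s,t}$, define
$$
\psi_w(x,x')=-\Xi(x)^\top\mathbb E_\epsilon\, s_\kappa(x'-A(w)x+\kappa\epsilon\mid x).
$$
We regard $\psi_w$ as a function of the oldest pair of a segment. The signal has a unique stationary law (Lemma 3). In the two-sided stationary model, put
$$
\psi_s=\psi_{w^\star}(x_s,x_{s+1}),\qquad \zeta_s=\Xi(x_s)^\top s_0(r_{s+1}\mid x_s).
$$
Both sequences are martingale differences. By (F2) and integration by parts, the oracle curvature of [1] is
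$$
\Omega:=\mathbb E[\Xi^\top I_\kappa\Xi]=\mathbb E\,\nabla_w\psi_{w^\star}(x_0,x_1)=-\mathbb E[\psi_0\zeta_0^\top].
$$
The **loop matrix** is
$$
K=\Omega+\sum_{s\le\ell}\mathbb E\operatorname{Cov}(\psi_0,\zeta_s\mid o_{\le\ell+1})
=-\sum_{s\le\ell}\mathbb E[\xi_\ell\,\zeta_s^\top],\qquad \xi_\ell=\mathbb E[\psi_0\mid o_{\le\ell+1}]. \tag{8}
$$
The two forms agree because $\mathbb E[\psi_0\zeta_s^\top]=0$ for $s\ne0$. The series converges by Lemma 3. The matrix $K$ need not be symmetric.

**Lemma 2 (Mean drift).** *For each $\delta>0$ there are $\tau_\delta>0$ and $C_\delta$ with the following property. Suppose that $\mathcal W_0\subseteq\mathcal B(w^\star,\tau_\delta)$ and $\varepsilon_F\le\tau_\delta$. Let $Z_s=P\Delta_s+u$, where $P,u$ are deterministic and $\|P\|,|u|\le1$. Then, for all $t\ge1$,*
$$
\big|\mathbb E\langle Z_{t-1},\widehat g_t-K\Delta_{t-1}\rangle\big|
\le\|Z_{t-1}\|_2\big(\delta e_{t-1}+C_\delta(\varepsilon+t^{-3})\big)+C_\delta\eta. \tag{9}
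$$
*For state-independent $\rho$, the constants depend on $A(w^\star)$ only through an upper bound $\bar a<1$ on its norm.* [See Appendix C.]

### C. Main Closed-Loop Theorem

Let $\mathcal T$ be the tangent cone of $\mathcal W$ at $w^\star$, and set
$$
\lambda=\min\{u^\top Ku:\ u\in\mathcal T,\ |u|=1\}.
$$
Using the cone accommodates sparse graphs, which lie on the boundary of $\mathcal W$.

**Theorem 1.** *Let Assumptions 1–3 hold. If $\rho$ is state dependent, let Assumption 4 hold as well.*

*(a) Stability. If $\lambda>0$, there are $\tau_0>0$ and $C$ such that, whenever $\mathcal W_0\subseteq\mathcal B(w^\star,\tau_0)$, for all $\eta>0$ and all $J,J_g,t\ge1$,*
$$
e_t^2\le \exp(-\lambda\eta t)\,e_0^2+C(\eta+\varepsilon^2), \tag{10}
$$
$$
d_t\le C(e_t+\eta+\varepsilon_F+t^{-3}). \tag{11}
$$

*(b) Necessity. Suppose $\lambda<0$. For every small $\tau$, with $\mathcal W_0=\mathcal W\cap\mathcal B(w^\star,\tau)$, there is $w_0\in\mathcal W_0$ such that*
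$$
e_{\lfloor\tau^3/\eta\rfloor}\ge e_0+|\lambda|\tau^4/20
$$
*for all small $\eta$ and $\varepsilon$. Thus (10) fails for every constant and every nonnegative decay rate.*

*(c) Repulsion. Suppose that $w^\star$ is interior and $K$ has an eigenvalue with negative real part. There is $c>0$ such that, for every small $\tau$ and $\mathcal W_0=\mathcal B(w^\star,\tau)$, some $w_0$ satisfies*
$$
\mathbb P(|w_t-w^\star|\le c\tau)\le C_\tau\,t\eta^2
$$
*for all $t$ and all small $\eta$ and $\varepsilon$.* [See Appendix D.]

*Remark 1.* The topology floor in [1, Theorem 5] is of order $\eta+\varepsilon_{\rm sc}^2+\varepsilon_q^2+J^{-1}$. Part (a) matches this order in general, and replaces $J^{-1}$ by $J^{-2}$ for state-independent residuals. Posterior excitation, whose removal is left open in [1], is not used. Neither is the likelihood-ratio bound, so the constants hold on an infinite horizon with Gaussian sensor noise.

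*Remark 2.* If all eigenvalues of $K$ have positive real part, choose $P\succ0$ with $PK+K^\top P\succ0$. When (4) projects in the $P$-norm, the proof of (a) with $Z_s=P\Delta_s$ gives (10) in that norm, with some positive rate. With this choice of projection allowed, the spectral threshold in (c) is also sharp.

## IV. The Sign of the Loop Matrix

**Theorem 2.** *Let Assumptions 1–2 hold, with $\rho$ state independent.*

*(a) Dense, accurate sensing. Suppose $\rho$ is continuous. For every $\bar a<1$, $\kappa>0$ and $\ell\ge0$, we have $K\to\Omega\succ0$ as $\|R_v\|\to0$ and $\mathbb P(M_t=I)\to1$.*

*(b) Strong leakage. Let $\ell=0$. For every sampling design and sensor noise, $\lambda>0$ once $\kappa$ and then $\bar a$ are small enough. Theorem 1(a) then holds globally, with $\mathcal W_0=\mathcal W$.*

*(c) Instability despite convexity. There is a two-node model with $\ell=0$ and $\kappa>D$ for which $K<0$. Theorem 1(c) applies to it with $\mathcal W_0=\mathcal W$.*

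*(d) A lag suffices. For every $\bar a<1$, sampling design and sensor noise, there are $\kappa_0,\lambda_0>0$ with the following property. For each $\kappa\le\kappa_0$ there is $\ell_0$ such that $\lambda\ge\lambda_0$ for all $\ell\ge\ell_0$ and all $w^\star\in\mathcal W$.* [See Appendix E.]

*Remark 3.* In (c) the graph is identifiable and the filter forgets. The oracle objective is globally strongly convex by [1, Theorem 3], and the score and proposal may be exact. So (5) cannot simply be deleted. The cause is that the update averages a smoothed score against an unsmoothed posterior.

The trust region can be centered at the moment estimator of [1]. Define
$$
[Y_s^0]_{ij}=\frac{y_{s,i}y_{s,j}}{p_{ij}}-[R_v]_{ij},\qquad
[Y_s^1]_{ij}=\frac{y_{s+1,i}y_{s,j}}{p_{ii}p_{jj}},\qquad
Q_s=Y_s^1-A(w^\star)Y_s^0 .
$$
Assumption 2 and the centering of the residuals give
$$
\mathbb E[Q_s\mid\text{all states}]=r_{s+1}x_s^\top,\qquad \mathbb E[Q_s\mid x_{\le s},o_{<s}]=0. \tag{12}
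$$
Let bars denote averages over $1\le s<T_0$. Let $w_{\rm mom}$ be the projection onto $\mathcal W$ of the strictly upper-triangular part of $\gamma^{-1}\bar Y^1(\bar Y^0)^{-1}$, or any point of $\mathcal W$ if $\bar Y^0$ is singular.

**Corollary 1.** *Let Assumptions 1–3 hold with $\rho$ state independent, and choose $\kappa,\ell$ as in Theorem 2(d). Start the loop at time $T_0$ from $w_{\rm mom}$, with $\mathcal W_0=\mathcal W\cap\mathcal B(w_{\rm mom},\tau_0/2)$. Then, for every $w^\star\in\mathcal W$,*
$$
e_{T_0+t}^2\le\exp(-\lambda_0\eta t)\,e_{T_0}^2+C\big(\eta+\varepsilon_{\rm sc}^2+\varepsilon_q^2+J^{-2}+\exp(-cT_0)\big),
$$
*where $\tau_0,c,C$ do not depend on $w^\star$.*

*Proof.* The $Q_s$ are conditionally subexponential. By (12), they are martingale differences along even times and along odd times. By (3), $\mathbb E[Y_s^0\mid x_{<s},o_{<s}]\succeq\bar J^{-1}I$. Fix $\delta>0$. Bernstein's martingale inequality gives $\|\bar Q\|\le\delta$ and $\bar Y^0\succeq(2\bar J)^{-1}I$, except with probability $C\exp(-cT_0)$.

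Since $\bar Y^1(\bar Y^0)^{-1}-A(w^\star)=\bar Q(\bar Y^0)^{-1}$, a small $\delta$ ensures $w^\star\in\mathcal W_0\subseteq\mathcal B(w^\star,\tau_0)$. On this event, apply Theorem 1(a) conditionally on $\mathcal F_{T_0}$. Its proof allows $\lambda_0$ in place of $\lambda$, and the constants are uniform by Lemma 2. Off this event, use the boundedness of $\mathcal W$. ∎

Corollary 1 assumes no gain, excitation, forgetting or likelihood-ratio condition.

## V. Limitations

First, residuals are bounded, as in [1, Theorem 5], and the sampling design is i.i.d. Second, forgetting remains an assumption for state-dependent residuals. Third, outside Theorem 2(b), stability is proved on a trust region. We do not quantify its radius or the dependence of the constants on $N$. Fourth, the case $\lambda=0$ is not decided. Theorem 1(b) establishes growth over a finite interval, and Theorem 1(c) is informative for $t\ll\eta^{-2}$, which far exceeds the convergence time $\eta^{-1}$. Fifth, we do not know whether a small $\kappa$ alone always gives stability when $\ell=0$.

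## VI. Conclusion

The local behavior of TopoScore-FAF is governed by the loop matrix (8). Its positivity replaces an unsatisfiable small-gain condition and, apart from the borderline case, is necessary for the resulting bound. Convexifying the oracle objective can destabilize the loop. For bounded state-independent residuals, a small diffusion noise level with a fixed lag always stabilizes it.

## Appendix A. Auxiliary Lemmas

Let $g_t(x)$ be the likelihood of $o_t$ given $x_t=x$, divided by its value at $x=0$. On $\mathcal X$ we have $|\log g_t|\le C(1+|y_t|)$.

For a window of $k$ times, $\mathsf E$ denotes a quantity of the form $C_k\exp(C_k\sum_i|y_i|)$, with the sum over the window. It may change between occurrences. All its moments are bounded given the past of the window. They are also bounded under the *reference law*, in which all states are zero.

**Lemma 3.** *Let Assumptions 1–2 hold. For (b)–(d), let Assumption 4 hold as well.*

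*(a) Let $F$ be a function of the segment at time $s$ and of $x_{s+1:s+k}$, with $\mathbb E[|F|\mid\text{segment}]\le1$. Let $\langle F\rangle_\mu$ be its posterior mean given $o_{s+1:s+k}$ when the segment has prior $\mu$. Then $|\langle F\rangle_\mu|\le\mathsf E$, and for $\mathcal F_s$-measurable $\mu,\nu$,*
$$
\big\|\mathsf E\,(\langle F\rangle_\mu-\langle F\rangle_\nu)\big\|_2\le C_k\mathfrak d(\mu,\nu).
$$

*(b) For segment laws, $\mathfrak d(\Phi^\star_{s,t}\mu,\Phi^\star_{s,t}\nu)\le C(1+t-s)^{-3}\mathfrak d(\mu,\nu)$.*

*(c) The signal is uniformly geometrically ergodic.*

*(d) The term of index $s$ in (8) has norm at most $C(1+|s|)^{-3}$.*

*Proof.* (a) Fix the observations in the window. Bayes' formula gives $\langle F\rangle_\mu=\mu(a)/\mu(b)$, where $a,b$ are deterministic functions with $|a|,b,1/b\le\mathsf E$. Hence
$$
|\langle F\rangle_\mu-\langle F\rangle_\nu|\le\mathsf E\big(|(\mu-\nu)(a)|+|(\mu-\nu)(b)|\big).
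$$
Given $\mathcal F_s$, the observations have density at most $\mathsf E$ with respect to the reference law. Square the last display and multiply by these weights. Then integrate first over $(\mu,\nu)$ and afterwards over the reference law.

(b) Apply Assumption 4 up to time $t-\ell-1$ and part (a) on the remaining window. If $t-s\le\ell+1$, part (a) alone suffices.

(c) Let $\mathsf P$ be the signal kernel, and choose $k$ with $2C_0k^{-3}\le\frac12$. For $x,\tilde x\in\mathcal X$, choose a set $B$ such that
$$
\mathsf P^k(x,B^c)+\mathsf P^k(\tilde x,B)=1-\mathrm{TV}(\mathsf P^k(x,\cdot),\mathsf P^k(\tilde x,\cdot))=:\alpha .
$$
Conditioning multiplies probabilities by at most $\mathsf E$. Thus $(\Phi^\star_{0,k}\delta_x-\Phi^\star_{0,k}\delta_{\tilde x})(B)\ge1-\mathsf E\alpha$. Taking expectations and using Assumption 4 gives $1-C\alpha\le\frac12$. So $\mathsf P^k$ is a strict contraction in total variation.

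(d) Let $s<0$, and condition on $(x_{\le s+1},o_{\le s+1})$. We have $\xi_\ell=\Phi^\star_{s+1,\ell+1}\Gamma^\star_{s+1}(\psi_{w^\star})$. Replacing $\Gamma^\star_{s+1}$ by the point mass at the true segment produces a variable with conditional mean zero. By (b), the conditional mean of $\xi_\ell$ therefore has norm at most $C|s|^{-3}$. The variable $\zeta_s$ is determined by the conditioning and is integrable, which proves the bound. The finitely many terms with $s\ge0$ are bounded by Cauchy–Schwarz. ∎

For $s\le a\le t$, let $\Lambda_{s,t}(x)$ be the likelihood of $o_{s+1:t}$ given $x_s=x$, and put
$$
H_{s,t}=\sup_{\mathcal X}\Lambda_{s,t}\big/\inf_{\mathcal X}\Lambda_{s,t}.
$$
Let $\omega_{s,a,t}$ be the total-variation diameter, over $x\in\mathcal X$, of the laws of $x_a$ given $x_s=x$ and $o_{s+1:t}$.

**Lemma 4.** *Let Assumptions 1–2 hold with $\rho$ state independent. For every $p\ge1$, uniformly in $x_s\in\mathcal X$,*
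$$
\mathbb E[H_{s,t}^p\mid x_s]\le C_p,\qquad \mathbb E[\omega_{s,a,t}\mid x_s]\le C_p(1+a-s)^{-p}.
$$

*Proof.* Hold the residuals fixed and replace the true state $x_s$ by $x\in\mathcal X$. This moves $x_{s+i}$ by $A(w^\star)^i(x-x_s)$. The likelihood of the path is multiplied by a factor whose logarithm is bounded in absolute value by
$$
\Theta=C\sum_{i\ge1}\bar a^{\,i}(1+|v_{s+i}|).
$$
By Bayes' formula, $\Lambda_{s,t}(x)/\Lambda_{s,t}(x_s)$ is the conditional mean of this factor given $(x_s,o_{s+1:t})$. Jensen's inequality bounds both the ratio and its reciprocal by $\mathbb E[\exp\Theta\mid x_s,o_{s+1:t}]$, for all $x$ simultaneously. Since $\Theta$ has all exponential moments, the first claim follows.

By (F1), $\mathrm{TV}(\mathsf P^k(x,\cdot),\mathsf P^k(\tilde x,\cdot))\le\bar J^{1/2}R_x\bar a^k$. Fix $k$ making this at most $\frac12$. Given the observations, the states form a Markov chain. Its kernel from time $b$ to time $b+k\le t$ is at least $\mathsf P^k/H'_b$, where
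$$
H'_b=H_{b+k,t}\prod_{i=b+1}^{b+k}\frac{\sup_{\mathcal X}g_i}{\inf_{\mathcal X}g_i}.
$$
This kernel therefore contracts total variation by the factor $1-1/(2H'_b)$. All moments of $H'_b$ are bounded given $x_s$.

The interval $[s,a]$ contains $n=\lfloor(a-s)/k\rfloor$ consecutive blocks of this kind. For $n\ge1$, Markov's inequality shows that all their $H'_b$ are at most $\sqrt n$, except with probability $C_qn^{1-q/2}$. In that case $\omega_{s,a,t}\le\exp(-\sqrt n/2)$. As $q$ is arbitrary and $\omega\le1$, the second claim follows. ∎

## Appendix B. Proofs of Proposition 2 and Lemma 1

*Proof of Proposition 2.* Fix $|f|\le1$ and the observations $o_{s+1:t}$. Write $H=H_{s,t}$ and $\omega=\omega_{s,t,t}$, and normalize $\Lambda=\Lambda_{s,t}$ so that $1/H\le\Lambda\le1$. Up to an additive constant independent of $\mu$,
$$
\Phi^\star_{s,t}\mu(f)=\mu(\Lambda f')/\mu(\Lambda),\qquad |f'|\le2\omega. \tag{13}
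$$
Here $f'(x)$ is the posterior mean of $f$ from $x_s=x$, minus its value at $x=0$. The difference between the outputs for $\mu$ and $\nu$ is at most
$$
H\big(|(\mu-\nu)(\Lambda f')|+2\omega|(\mu-\nu)(\Lambda)|\big).
$$
Its $L^2$ norm over $(\mu,\nu)$ is at most $4H\omega\,\mathfrak d(\mu,\nu)$.

Given $\mathcal F_s$, the observations have density at most $H$ with respect to their law from $x_s=0$. The mean-square difference is therefore at most $16\,\mathbb E[H^3\omega^2\mid x_s=0]\,\mathfrak d(\mu,\nu)^2$. Lemma 4 and Cauchy–Schwarz bound this expectation by $C(t-s)^{-6}$. ∎

*Proof of Lemma 1.* Assumption 3 gives $\mathfrak d(\widehat\Gamma_{s+1},\Phi^{w_s}_{s+1}\widehat\Gamma_s)\le\varepsilon_F$. By (F1) and Bayes' formula,
$$
\mathrm{TV}(\Phi^{w_s}_{s+1}\widehat\Gamma_s,\Phi^{w^\star}_{s+1}\widehat\Gamma_s)\le\mathsf E|\Delta_s|,
$$
and $\mathsf E$ has bounded moments given $\mathcal F_s$. Lemma 3(b) now gives the first three bounds. They imply (7) for state-dependent $\rho$.

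Let $\rho$ be state independent. Use (13) for segment laws at time $s+1$, with $H=H_{s+1,t}$. Take $\omega=\omega_{s+1,t-\ell-1,t}$ if $t-\ell-1\ge s+1$, and $\omega=1$ otherwise. Condition on $\mathcal F_s$ and all observations. Then $\widehat\mu=\widehat\Gamma_{s+1}$ is an i.i.d. sample from a law $\tilde\mu$ within $\varepsilon_q$ of the exact update. Replacing the exact update by $\tilde\mu$ changes (13) by at most $CH\omega\varepsilon_q$.

Recenter $f'$ so that $\tilde\mu(\Lambda f')=0$. The usual bias estimate for a self-normalized average gives
$$
\left|\mathbb E\frac{\widehat\mu(\Lambda f')}{\widehat\mu(\Lambda)}\right|
=\left|\mathbb E\Big[\widehat\mu(\Lambda f')\Big(\frac1{\widehat\mu(\Lambda)}-\frac1{\tilde\mu(\Lambda)}\Big)\Big]\right|
\le\frac{CH^2\omega}{J}.
$$
Averaging over the future observations and using Lemma 4 proves (7). ∎

## Appendix C. Proof of Lemma 2

By (F3) and Assumption 3, $\mathbb E[|\widehat g_t|^2\mid\mathcal F_{t-1}]\le C$. Hence
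$$
\|Z_t-Z_s\|_2\le\|\Delta_t-\Delta_s\|_2\le C\eta|t-s|. \tag{14}
$$
We will choose integers $k>\ell$ and $n$, and then a radius $\tau$. Put $j=k+2n$. For $t\le j$, (9) holds after enlarging $C_\delta$, so assume $t>j$.

*Step 1: removing the other errors.* Averaging over the selected pairs and the $\epsilon_k$ replaces $\widehat g_t$ by $\widehat\Gamma_t(\psi_{w_{t-1}})$, with an error of at most $C\varepsilon_{\rm sc}$. Apply (6) to the coordinates of $\psi_{w^\star}$:
$$
\widehat\Gamma_t(\psi_{w_{t-1}})=\Gamma_t^\star(\psi_{w^\star})+S_t+\sum_sU_{s,t}+\sum_sV_{s,t}+\widehat\Gamma_t(\psi_{w_{t-1}}-\psi_{w^\star}).
$$
We bound the expected inner product of each term with $Z_{t-1}$.

- The first term has mean zero given $\mathcal F_{t-\ell-1}$. By (14), it contributes at most $C\eta$.
- $S_t$ contributes at most $Ct^{-3}\|Z_{t-1}\|_2$.
- For $U_{s,t}$, replacing $Z_{t-1}$ by $Z_s$ costs $C\eta(t-s)^{-2}$. By (7) and (14), the whole sum contributes at most $C\varepsilon\|Z_{t-1}\|_2+C\eta$.
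- By Lemma 1 and (14), the $V_{s,t}$ with $t-s>k$ contribute at most $Ck^{-2}e_{t-1}\|Z_{t-1}\|_2+C\eta$.

Write $K=\Omega+\sum_{i\ge1}K_i$, where $K_i=\mathbb E\operatorname{Cov}(\psi_{t-\ell-1},\zeta_{t-i}\mid o_{\le t})$ in the stationary model. By Lemma 3(d), $\sum_{i>k}\|K_i\|\le Ck^{-2}$.

*Step 2: linearization.* Let $\Delta=w-w^\star$ with $|\Delta|\le\tau$. The transition density is
$$
p_w(x,x')=\rho\big(x'-A(w^\star)x+\Xi(x)\Delta\mid x\big).
$$
It differs from $p_{w^\star}(x,x')(1+\zeta^\top\Delta)$ by at most $h_\tau(x)|\Delta|$ in $L^1(dx')$. Here $\zeta$ is the transition score of the pair $(x,x')$, and
$$
h_\tau(x)=C\sup_{|z|\le C\tau}\|\nabla\rho(\cdot+z\mid x)-\nabla\rho(\cdot\mid x)\|_{L^1}.
$$
The function $h_\tau$ is bounded, because $\|\nabla\rho\|_{L^1}\le\bar J^{1/2}$. It tends to zero pointwise by continuity of translations in $L^1$. Its stationary $L^2$ norm $\bar h_\tau$ therefore tends to zero.

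For $t-k\le s<t$, insert this expansion into the numerator and denominator of Bayes' formula. The denominator is at least $1/\mathsf E$. This gives $V_{s,t}=B_{s,t}\Delta_s$ for a random matrix satisfying
$$
\|B_{s,t}-\mathsf C_{s,t}(\widehat\Gamma_s)\|\le\mathsf E\big(\tau+\widehat\Gamma_s(h_\tau)\big),\qquad
\mathsf C_{s,t}(\mu)=\langle\psi_{w^\star}\zeta_s^\top\rangle_\mu-\langle\psi_{w^\star}\rangle_\mu\langle\zeta_s\rangle_\mu^\top .
$$
In this display, $h_\tau$ acts on the newest state of the segment at time $s$, and $\psi_{w^\star}$ acts on the segment at time $t$. Similarly, (F3) gives
$$
\widehat\Gamma_t(\psi_{w_{t-1}}-\psi_{w^\star})=B_t\Delta_{t-1},\qquad \|B_t-\widehat\Gamma_t(\nabla_w\psi_{w^\star})\|\le C\tau .
$$

*Step 3: averaging.* We claim that, almost surely and for $1\le i\le k$,
$$
\|\mathbb E[B_{t-i,t}\mid\mathcal F_{t-j}]-K_i\|+\|\mathbb E[B_t\mid\mathcal F_{t-j}]-\Omega\|
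\le C_k(n^{-3}+\tau+\varepsilon_F+\bar h_\tau). \tag{15}
$$
For $t-k\le s\le t$, let $\bar\Gamma_s=\Phi^\star_{s-n,s}\delta_0$. We make three replacements in the quantities $\mathsf C_{s,t}(\widehat\Gamma_s)$, $\mathsf E\,\widehat\Gamma_s(h_\tau)$ and $\widehat\Gamma_t(\nabla_w\psi_{w^\star})$.

First, replace $\widehat\Gamma_s$ by $\bar\Gamma_s$. Telescoping from time $s-n$ as in Lemma 1 gives $\mathfrak d(\widehat\Gamma_s,\bar\Gamma_s)\le C(n^{-3}+\tau+\varepsilon_F)$, conditionally on $\mathcal F_{t-j}$. By Lemma 3(a), the conditional means change by at most $C_k$ times this amount.

Second, the resulting quantities are fixed functions of $o_{s-n+1:t}$, and their means given $x_{s-n}$ are bounded by $C_k$. Time $s-n$ is at least $n$ steps after $t-j$. By Lemma 3(c), passing to stationary means costs at most $C_kn^{-3}$.

Third, in the stationary model, replace $\bar\Gamma_s$ by the posterior given $o_{\le s}$. By Lemma 3(a)–(b), this costs at most $C_kn^{-3}$. The three means are now $K_{t-s}$, a number at most $C_k\bar h_\tau$, and $\Omega$. This proves (15).

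*Step 4: conclusion.* The matrices $B_{s,t}$ and $B_t$ have $L^2$ norm at most $C_k$. In the remaining inner products, replace every $Z$ and $\Delta$ by its value at time $t-j$. By (14), this costs $C_{k,n}\eta$. Condition on $\mathcal F_{t-j}$, apply (15), and return to time $t-1$ at the same cost. We obtain (9) with $\delta$ replaced by
$$
Ck^{-2}+C_k(n^{-3}+\tau+\varepsilon_F+\bar h_\tau).
$$
Choose $k$, then $n$, then $\tau_\delta$ to make this at most $\delta$.

If $\rho$ is state independent, $h_\tau$ depends on neither $x$ nor $A(w^\star)$. Uniformity of the constants then follows from Proposition 2. ∎

## Appendix D. Proof of Theorem 1

Assumption 4 holds in all cases, by Proposition 2.

*(a)* Lemma 1 and (14) give (11). For (10), take $\delta=\lambda/4$ and $\tau_0=\tau_\delta$. If $\varepsilon_F>\tau_0$ or $\eta>1/\lambda$, then $\eta+\varepsilon^2$ is bounded below, and (10) follows from $e_t\le\tau_0$. Otherwise, nonexpansiveness of the projection gives
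$$
e_t^2\le e_{t-1}^2-2\eta\,\mathbb E\langle\Delta_{t-1},\widehat g_t\rangle+C\eta^2 .
$$
Since $\Delta_{t-1}\in\mathcal T$, we have $\langle\Delta_{t-1},K\Delta_{t-1}\rangle\ge\lambda|\Delta_{t-1}|^2$. Lemma 2 with $Z_s=\Delta_s$ and Young's inequality yield
$$
e_t^2\le(1-\eta\lambda)e_{t-1}^2+C\eta(\eta+\varepsilon^2+t^{-6}).
$$
Iterating proves (10), since the terms $\eta t^{-6}$ sum to $O(\eta)$.

*(b)* Choose a unit vector $u$ pointing from $w^\star$ to an interior point of $\mathcal W$, with $u^\top Ku\le\lambda/2$. Such directions are dense among the unit vectors of $\mathcal T$. Put $w_0=w^\star+\tau u/2$. By convexity, $\mathcal B(w_0,c\tau)\subseteq\mathcal W_0$ for some $c>0$ and all small $\tau$.

Let $T=\lfloor\tau^3/\eta\rfloor$. For $t\le T$, both $w_t$ and the unprojected point $w_{t-1}-\eta\widehat g_t$ are within $C\tau^3$ of $w_0$ in $L^2$. So the projection acts with probability at most $C\tau^4$. Its displacement is at most $\eta|\widehat g_t|$, and hence has mean at most $C\eta\tau^2$.

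Apply Lemma 2 with $Z_s=u$ and $\delta=|\lambda|/8$, and sum over $t\le T$:
$$
e_T\ge u^\top\mathbb E\Delta_T\ge\frac\tau2+\eta T\Big(\frac{|\lambda|\tau}{8}-C\tau^2-C(\varepsilon+\eta)\Big)-C\eta .
$$
Here $e_0=\tau/2$. Take $\tau$ small, and then $\eta$ and $\varepsilon$ small.

*(c)* Split the parameter space into two $K$-invariant subspaces. The first belongs to the eigenvalues with negative real part, and the second to the rest. Choose positive definite quadratic forms $q_1,q_2$ of the two components, and $a>0$, such that along $\dot\Delta=-K\Delta$,
$$
\dot q_1\ge2aq_1,\qquad \dot q_2\le aq_2 .
$$
Scale them so that $q_1+q_2\ge|\Delta|^2$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Put
$$
F(\Delta)=\chi(8q_1/\tau^2)\,\chi(q_1/q_2),
$$
with $F=0$ where $q_1=0$.

The function $F$ vanishes on some $\mathcal B(0,c\tau)$. For $|\Delta|\ge\tau$ it equals $\chi(q_1/q_2)$, which is constant along rays. Thus the projection does not change $F$, and $F$ has bounded first and second derivatives. Start from $\Delta_0$ in the first subspace with $|\Delta_0|=\tau/2$. Then $F(\Delta_0)=1$ and $\nabla F(\Delta_0)=0$.

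The gradient of $F$ is a nonnegative combination of $\nabla\log q_1$ and $\nabla\log(q_1/q_2)$. Wherever its coefficient is nonzero, each of these gradients has norm at most $C/\tau$. Both logarithms increase at rate at least $a$ along the flow. Hence, for some $c_1>0$ independent of $\tau$,
$$
\langle\nabla F(\Delta),K\Delta+z\rangle\le0\qquad\text{whenever }|z|\le c_1\tau. \tag{16}
$$

Apply Lemma 2 with $\delta=c_1/2$ and constant $Z_s$, conditionally on $\mathcal F_{t-m}$:
$$
\big|\mathbb E[\widehat g_t\mid\mathcal F_{t-m}]-K\Delta_{t-m}\big|\le c_1\tau/2+C(\varepsilon+m^{-3}+m\eta).
$$
Fix $m$ large, and then take $\eta,\varepsilon$ small enough that the right side is at most $c_1\tau$. Taylor's formula and (14) give
$$
\mathbb EF(\Delta_t)\ge\mathbb EF(\Delta_{t-1})-\eta\,\mathbb E\langle\nabla F(\Delta_{\max\{t-m,0\}}),\widehat g_t\rangle-C_\tau\eta^2 .
$$
The expected inner product is zero for $t\le m$, and nonpositive for $t>m$ by (16). Thus $\mathbb P(|\Delta_t|\le c\tau)\le1-\mathbb EF(\Delta_t)\le C_\tau t\eta^2$. ∎

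## Appendix E. Proof of Theorem 2

*(a)* The Cramér–Rao inequality gives $I_\kappa\succeq(D^2+\kappa^2)^{-1}I$. By (2)–(3), $\Omega\succ0$. Each covariance term in (8) has norm at most
$$
\|\psi_0-\psi_{w^\star}(y_0,y_1)\|_2\,\|\zeta_0\|_2,
$$
which tends to zero by (F3). It remains to find a summable bound that is uniform in the limit. We duplicate the path and exchange its parts, a device familiar from disagreement percolation [15].

Let $\tilde x$ be a conditionally independent copy of the state path given $o_{\le\ell+1}$. The term of index $s<-1$ equals $\mathbb EF$, where $F=\frac12(\psi_0-\tilde\psi_0)(\zeta_s-\tilde\zeta_s)^\top$. For $s<a<0$, exchange the two paths at all times after $a$. This reverses the sign of $F$. With $p=p_{w^\star}$, it multiplies the joint density of the paths, given the observations and $(x_s,\tilde x_s)$, by
$$
\theta_a=\frac{p(x_a,\tilde x_{a+1})\,p(\tilde x_a,x_{a+1})}{p(x_a,x_{a+1})\,p(\tilde x_a,\tilde x_{a+1})}.
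$$
The exchanges commute and preserve Lebesgue measure, and each leaves the other ratios unchanged. Averaging over all subsets of exchanges gives
$$
\mathbb EF=\mathbb E\Big[F\prod_{s<a<0}\frac{1-\theta_a}{1+\theta_a}\Big]. \tag{17}
$$

Choose $\alpha>0$ with $\mathbb P(\rho(r)\ge2\alpha)>0.95$. By uniform continuity, choose $\delta$ so that $\rho$ varies by at most $\alpha$ over distances up to $2\delta$. Call $a$ *good* for a path if
$$
M_a=I,\qquad |x_a-y_a|\le\delta,\qquad \rho(r_{a+1})\ge2\alpha .
$$
Each of the two paths, taken with the observations, has the law of the model. For each path these events are therefore i.i.d., and near the limit their probability is at least $0.9$. By Hoeffding's inequality, at least half of the times are good for both paths, except with probability $C\exp(-c|s|)$.

At such a time, $|x_a-\tilde x_a|\le2\delta$. Hence $\theta_a\in[\frac14,\frac94]$, and the factor in (17) has modulus at most $\frac35$. All other factors have modulus at most one. Cauchy–Schwarz gives $\|\mathbb EF\|\le C\exp(-c|s|)$ uniformly, and dominated convergence concludes.

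*(b)* For $\|A(w^\star)\|\le\frac12$, the series (8) converges uniformly, by Proposition 2 and Lemma 3(d). By Lemma 3(b), $\xi_0$ is a uniform $L^2$ limit of finite-window filters. Written as ratios of integrals over the residuals, these are continuous in the transition matrix and the observations. For fixed residuals, masks and noises, the stationary states and observations are also continuous in that matrix. Dominated convergence shows that $K$ is continuous in it.

At $A=0$ the pairs $(x_t,o_t)$ are i.i.d., and only the term $s=0$ survives in the second form of (8). Write $o=(M,M(r+v))$, $m=\mathbb E[r\mid o]$ and $\bar s(r)=\mathbb E_\epsilon s_\kappa(r+\kappa\epsilon)$. Then, as $\bar a\to0$,
$$
K\to K^0=\mathbb E[\Xi(m)^\top B_\kappa\Xi(m)],\qquad B_\kappa=\mathbb E\big[\mathbb E[\bar s\mid o]\,s_0^\top\big]. \tag{18}
$$
The matrix $\mathbb E[my^\top]=\operatorname{Cov}(r)\,\mathbb EM$ is invertible, so $\mathbb E[mm^\top]\succ0$. By (F2),
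$$
\|\bar s-s_0\|_2^2\le\operatorname{tr}(I_0-I_\kappa)\to0\qquad(\kappa\downarrow0). \tag{19}
$$
Thus $B_\kappa$ tends to the covariance of $\mathbb E[s_0\mid o]$. This covariance is positive definite, because $\mathbb E[s_0y^\top]=-\mathbb EM$ is invertible. By (2), the symmetric part of $K^0$ is positive definite for small $\kappa$.

Fix such a $\kappa$. As $\bar a\to0$, both $\lambda$ and $\tau_0$ stay bounded away from zero, the latter by Lemma 2. The off-diagonal entries of $A(w)$ are $\gamma w_{ij}$, so $\operatorname{diam}\mathcal W\le C\bar a$. Hence $\mathcal W\subseteq\mathcal B(w^\star,\tau_0)$ for small $\bar a$.

*(c)* Take $N=2$, $\gamma=1$ and $R_v=\sigma^2I$. Let $r=(z_1,2z_1+z_2)$, where $z_1,z_2$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. Sample the two nodes independently, with probabilities $p_1,p_2>0$. With $b=(1,-1)^\top$, (18) becomes
$$
K^0=\mathbb E[(b^\top m)^2]\;b^\top B_\kappa b .
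$$
As $\kappa\to\infty$, the posterior of $r$ given $r+\kappa\epsilon$ tends to its centered prior. By (F3), $\kappa^2\bar s(r)\to-r$ boundedly. Integration by parts in $r$ then gives
$$
\kappa^2B_\kappa\to-\mathbb E[ms_0^\top]=\mathbb E\Big[\frac{\partial m}{\partial r}\Big]=\sigma^{-2}\,\mathbb E[\operatorname{Cov}(r\mid o)M].
$$
When only node 1 is observed,
$$
b^\top\operatorname{Cov}(r\mid o)Mb=\operatorname{Cov}(-z_1-z_2,z_1\mid o)=-\operatorname{Var}(z_1\mid o)<0 .
$$
The empty mask contributes zero, and masks containing node 2 contribute $O(p_2)$. Choose $p_2$ small and then $\kappa>D$ large, so that $K^0<0$.

Finally, take $\delta_A=1-\beta$, $R_w=1$ and $w^\star=\beta/2$. Then $\bar a=\beta$ and $\mathcal W=[0,\beta]=\mathcal B(w^\star,\beta/2)$. For small $\beta$ we have $K\le K^0/2$. By the uniformity in Lemma 2, the radius $\beta/2$ is eventually small enough for Theorem 1(c).

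*(d) Step 1: the infinite-lag limit.* Given $o_{\le t}$, consider the states up to time $s$ and the states from time $a\ge s$ on. Their joint law is within $\omega_{s,a,t}$ in total variation of the product of its marginals. If $|F|\le1$ depends on one group and $G$ on the other, Cauchy–Schwarz gives
$$
|\operatorname{Cov}(F,G\mid o_{\le t})|\le2\,\omega_{s,a,t}^{1/2}\,\mathbb E[G^2\mid o_{\le t}]^{1/2}. \tag{20}
$$
By Lemma 4, $\|\mathbb E[\xi_\ell\zeta_s^\top]\|\le C(1+|s|)^{-3}$ for all $s\le\ell$. In this step, $C$ does not depend on $\ell$ or $w^\star$. By martingale convergence, the same bound holds for $\xi_\infty=\mathbb E[\psi_0\mid\mathcal O]$ and all $s$, where $\mathcal O$ contains all observations.

Put $G=\mathbb E[\psi_0\mid o_{\le\ell+1},x_{\ell+1}]-\xi_\ell$. The Markov property gives $\xi_\infty-\xi_\ell=\mathbb E[G\mid\mathcal O]$. By (20),
$$
\|G\|_2^2=\operatorname{tr}\mathbb E\operatorname{Cov}(\psi_0,G\mid o_{\le\ell+1})\le C\ell^{-3}\|G\|_2 .
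$$
Hence $\|\xi_\infty-\xi_\ell\|_2\le C\ell^{-3}$. Splitting the series at $|s|=\ell$ yields
$$
\|K-K_\infty\|\le C\ell^{-2},\qquad K_\infty=-\sum_{s\in\mathbb Z}\mathbb E[\xi_\infty\zeta_s^\top]. \tag{21}
$$

*Step 2: positivity.* Fix a unit vector $u$. Let $\Psi_n=\sum_{s=0}^{n-1}u^\top\psi_s$ and $G_n=\sum_{s=0}^{n-1}u^\top\zeta_s$. Stationarity and absolute summability give
$$
u^\top K_\infty u=-\lim_n n^{-1}\mathbb E\big[\mathbb E[\Psi_n\mid\mathcal O]\,G_n\big].
$$
Both sums have orthogonal increments. Writing $-\Psi_n=G_n-(\Psi_n+G_n)$, we obtain
$$
u^\top K_\infty u\ge\liminf_n n^{-1}\|\mathbb E[G_n\mid\mathcal O]\|_2^2-\|\psi_0+\zeta_0\|_2\|\zeta_0\|_2. \tag{22}
$$

Consider the $\mathcal O$-measurable variable $X_n=\sum_{s=0}^{n-1}\operatorname{tr}(L(u)Q_s)$. By (12), terms at least two steps apart are uncorrelated, so $\mathbb EX_n^2\le Cn$. By (12), (3) and (2),
$$
-\mathbb E[X_nG_n]=n\gamma\,\mathbb E|L(u)x_0|^2\ge2n\gamma/\bar J .
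$$
Cauchy–Schwarz shows that the first term on the right of (22) is at least some $3\lambda_0>0$. This number does not depend on $u$, $w^\star$ or $\kappa$.

By (19), the subtracted term is at most $\lambda_0$ for all $\kappa\le\kappa_0$. For each such $\kappa$, choose $\ell_0$ so that the error in (21) is at most $\lambda_0$. Then $u^\top Ku\ge\lambda_0$ for all $\ell\ge\ell_0$. ∎

## References

[1] C. Peng, H. Tang, X. Yang, and X. Shen, "Diffusion-score-based joint topology identification and generative particle filtering," arXiv:2611.24309, 2026.

[2] M. K. Pitt and N. Shephard, "Filtering via simulation: Auxiliary particle filters," *J. Amer. Statist. Assoc.*, vol. 94, 1999.

[3] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[4] L. Ljung, "Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems," *IEEE Trans. Autom. Control*, vol. 24, 1979.

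[5] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[6] V. Z. B. Tadić and A. Doucet, "Asymptotic properties of recursive maximum likelihood estimation in non-linear state-space models," arXiv:1806.09571.

[7] C. Nemeth, P. Fearnhead, and L. Mihaylova, "Particle approximations of the score and observed information matrix for parameter estimation in state space models with linear computational cost," arXiv:1306.0735.

[8] Y. Chen, M. Gerber, C. Andrieu, and R. Douc, "Self-organizing state-space models with artificial dynamics," arXiv:2409.08928.

[9] P. Del Moral and A. Guionnet, "On the stability of interacting processes with applications to filtering and genetic algorithms," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 37, 2001.

[10] R. van Handel, "Uniform time average consistency of Monte Carlo particle filters," arXiv:0812.0350.

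[11] "A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models," arXiv:2612.36283, 2026.

[12] P. Del Moral and M. Gerber, "A perturbation theory for Feynman–Kac models and their particle interpretations," arXiv:2610.21587, 2026.

[13] T. A. Louis, "Finding the observed information matrix when using the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 44, 1982.

[14] J. Olsson, O. Cappé, R. Douc, and E. Moulines, "Sequential Monte Carlo smoothing with application to parameter estimation in nonlinear state space models," *Bernoulli*, vol. 14, 2008.

[15] J. van den Berg, "A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet," *Comm. Math. Phys.*, vol. 152, 1993.
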